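# Inertia and the Minimal Dimension of Homological Barriers to Learning First-Order Nash Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Nontrivial cohomology of the set of first-order Nash equilibria (FONE) obstructs stable learning. Soleymani, Farina, Jaillet and Piliouras realized this barrier in each degree $q$ by a quadratic zero-sum game on a box of dimension $6q$, built from a six-edge cycle on the $3$-cube. We determine how much curvature and how many dimensions such a barrier requires. Suppose the symmetrized Jacobian of a quadratic game on polytopes has $a$ positive and $b$ negative eigenvalues. We prove that its FONE set is homotopy equivalent to a polyhedron of dimension at most $b$ in $\mathbb R^a$. Conversely, every connected homotopy type allowed by this condition occurs as a FONE component of a zero-sum game on a box, within the same eigenvalue bounds. We then show that the smallest two-player zero-sum game on a box with a degree-$q$ barrier has dimension exactly $2q+2$ for quadratic payoffs, $q+2$ for cubic payoffs, and $q+1$ for higher degrees. If one player may be absent, the quadratic bound has exactly one exception, up to symmetry and scaling: the six-edge gadget itself.

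## 1 Introduction

The shape of an equilibrium set limits the dynamics that can learn it. Soleymani et al. [2026] show that if $\check H^q(\mathrm{FONE};\mathbb F)\neq0$ for some $q\ge1$ and some field $\mathbb F$, then continuous dynamics on the strategy box cannot both fix the FONE set pointwise and attract uniformly to it. We call this nonvanishing a *barrier of degree $q$*. Their quadratic examples all come from the function

$$\phi(z)=z_1z_2-z_1z_3+z_2z_3-z_2,\qquad z\in[0,1]^3, \tag{1}$$

whose projected stationary set is a six-edge cycle and a point. They also observe that the more obvious nonconcave candidate $\|z\|^2$ produces no loop.

Why does one function work and the other fail, and does the six-edge cycle have equally economical analogues in higher degree? More generally, **how much curvature, and how many dimensions, does a barrier of degree $q$ require?**

The answer is governed by the signs of the eigenvalues of the symmetrized game Jacobian. The nonconcave directions determine the space in which the FONE set fits, up to homotopy. The strictly *concave* directions bound its dimension in that space. A barrier needs both kinds, so it can only occur below the middle dimension. The Hessian of $\phi$ has eigenvalues $1,1,-2$, which is the least that a loop requires.

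The contributions are the following.

- **An inertia bound.** In every quadratic game on polytopes, with any number of players, a barrier of degree $q$ needs $q+1$ nonconcave and $q$ strictly concave directions (Theorem 4.2).
- **A classification.** For each pair of bounds on these two numbers, we determine all homotopy types of FONE components. All of them occur in zero-sum games on boxes in which the second player controls one coordinate and has a payoff linear in it (Theorem 5.3).
- **Exact minimal dimensions.** For every $q$ and every polynomial degree, we find the least dimension of a zero-sum game on a box with a barrier of degree $q$ (Theorem 5.7 and Table 1). The main step is a rigidity theorem that singles out (1) (Theorem 5.5).

| Payoff degree | Soleymani et al. [2026] | Exact minimum |
|---|---|---|
| $2$ | $6q$ suffices | $2q+2$ |
| $3$ | not treated | $q+2$ |
| $\ge4$ | $2$ suffices for $q=1$, in degree $6$ | $q+1$ |

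*Table 1: Total dimension of a two-player zero-sum game on a box with a barrier of degree $q\ge1$.*

## 2 Related Work

The closest work is Soleymani et al. [2026], whose only necessary condition for a barrier is that the payoff is not affine. Its predecessor for finite games, Milionis et al. [2023], uses the circle of equilibria found by Kohlberg and Mertens [1986].

Universality theorems show that equilibrium sets can be arbitrarily complicated when the game is allowed to grow [Datta, 2003; Balkenborg and Vermeulen, 2014; Vigeral and Viossat, 2016]. Extremal results for games of a given size mostly count isolated equilibria; see Ickstadt et al. [2026]. Here we fix the inertia or the dimension and ask which topology remains possible. We know of no earlier version of the classification, the half-dimension bound, or the rigidity theorem.

Eigenvalues control topology in other settings, including systems of quadratic inequalities [Agrachev and Lerario, 2012] and flag complexes [Aharoni et al., 2005]. For bimatrix games of low rank, Adsul et al. [2011] describe equilibria through a few parameters, which is similar in spirit to our use of the nonconcave directions.

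Several ingredients are classical. The inequality in Lemma 4.1 and its equality case are familiar from linear complementarity [Cottle et al., 1992, Chapter 3]. Reading a monotone set as the graph of a nonexpansive map is due to Minty [1962]. Encoding cliques by a quadratic on a simplex goes back to Motzkin and Straus [1965]. The map in Section 5.2 is the folding of a Coxeter complex onto a chamber [Davis, 2008]. Lemma 5.4 passes from smooth to discrete Morse theory [Forman, 1998], as Gallais [2010] does for triangulations.

## 3 Local Nash (FONE) and Inertia

A *quadratic game on polytopes* has finitely many maximizing players. Each has a compact convex polytope of strategies and a payoff of total degree at most two. Let $K\subset\mathbb R^n$ be the product of the strategy sets, and let $F(z)=Jz+F(0)$ be the vector of the players' own gradients. The FONE set is

$$X=\{z\in K:\ \langle F(z),z'-z\rangle\le0\ \text{ for all }z'\in K\}.$$

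The same definition applies to payoffs of higher degree. On a box, it says that $F_i\le0$ at a lower endpoint, $F_i\ge0$ at an upper endpoint, and $F_i=0$ in between.

**Definition 3.1.** The *inertia* of a quadratic game is the pair $(a,b)$ of the numbers of positive and negative eigenvalues of the quadratic form $Q(w)=\langle Jw,w\rangle$. A subspace is *isotropic* for a quadratic form if the form vanishes on it.

A *zero-sum game on a box* has payoffs $u_1=f(x,y)$ and $u_2=-f(x,y)$ on a product of nondegenerate compact intervals. Each player controls at least one coordinate unless we say otherwise. If $f$ is quadratic with Hessian $H$, the cross terms cancel and

$$Q(w)=w_x^\top H_{xx}w_x-w_y^\top H_{yy}w_y .$$

Thus $a$ counts the directions in which a player's own payoff is strictly convex, and $b$ counts those in which it is strictly concave.

**Lemma 3.2.** *In a polynomial zero-sum game on a box, $f$ is constant on each connected component of $X$.*

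*Proof.* The set $X$ is semialgebraic. Two points of a component are therefore joined in $X$ by a path that, apart from finitely many points, consists of smooth arcs lying in open faces of the box. Along such an arc, the partial derivatives of $f$ in the free coordinates vanish. ∎

We use two standard facts from topology.

- **(T1)** A continuous surjection of compact polyhedra whose fibers are contractible and locally contractible is a homotopy equivalence [Smale, 1957, together with Whitehead's theorem].
- **(T2)** If $\rho\ge0$ is a continuous semialgebraic function on a compact semialgebraic set, then $\{\rho=0\}\hookrightarrow\{\rho\le\varepsilon\}$ is a homotopy equivalence for all small $\varepsilon>0$ [Durfee, 1983; Bochnak et al., 1998, Chapter 9].

## 4 General Inertia Bound for Quadratic Games

We begin with the sign of $Q$ on differences of equilibria.

**Lemma 4.1.** *In a quadratic game on polytopes, $X$ is a finite union of polytopes, and:*

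1. *$Q(z-z')\ge0$ for all $z,z'\in X$;*
2. *the convex hull of a finite set $S\subset X$ lies in $X$ if and only if $Q(z-z')=0$ for all $z,z'\in S$.*

*Proof.* For $z,z'\in X$,

$$Q(z-z')=\langle F(z),z-z'\rangle+\langle F(z'),z'-z\rangle. \tag{2}$$

Both terms are nonnegative, which proves part 1.

Suppose (2) vanishes for all pairs in $S$. Then every point of $S$ maximizes $\langle F(z),\cdot\rangle$ over $K$, for every $z\in S$. Since $F$ is affine, the same holds with $S$ replaced by its convex hull. So the hull lies in $X$.

For a face $E$ of $K$, let $X_E$ consist of the points $z\in E$ such that all of $E$ maximizes $\langle F(z),\cdot\rangle$. The sets $X_E$ are polytopes whose union is $X$, and (2) vanishes for pairs in the same $X_E$. A nondegenerate segment in $X$ has two distinct points in some $X_E$. Hence $Q$ vanishes on its direction. ∎

**Theorem 4.2 (Inertia Theorem).** *The FONE set of a quadratic game on polytopes with inertia $(a,b)$ is homotopy equivalent to a compact polyhedron in $\mathbb R^a$ of dimension at most $b$. In particular, a barrier of degree $q\ge1$ requires*

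$$a\ge q+1,\qquad b\ge q,\qquad n\ge 2q+1 .$$

*Proof.* Write $Q(w)=\|\xi w\|^2-\|\zeta w\|^2$ with linear maps $\xi:\mathbb R^n\to\mathbb R^a$ and $\zeta:\mathbb R^n\to\mathbb R^b$.

If $z,z'\in X$ and $\xi z=\xi z'$, then $Q(z-z')\le0$. By Lemma 4.1, equality holds and $[z,z']\subset X$. So the fibers of $\xi:X\to\xi(X)$ are convex, and this map is a homotopy equivalence by (T1).

Let $L$ be the direction space of a polytope contained in $X$. By Lemma 4.1, $\|\xi w\|=\|\zeta w\|$ on $L$. The two maps have the same kernel on $L$, so $\dim\xi(L)=\dim\zeta(L)\le b$. Hence $\dim\xi(X)\le b$.

Finally, a compact polyhedron in $\mathbb R^a$ has no positive-degree cohomology in degrees $\ge a$, and none above its own dimension. ∎

The theorem explains the failure of $\|z\|^2$, which has $b=0$. It also applies to finite games in which FONE and Nash equilibrium coincide.

**Corollary 4.3.** *If player $i$ of a polymatrix game has $m_i$ actions, then the Nash set has no cohomology in any degree $q\ge1$ with $2q\ge\sum_i(m_i-1)$.*

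*Proof.* The mixed extension is a quadratic game on a product of simplices of this dimension, and each payoff is affine in the player's own strategy. ∎

**Remark 4.4.** Flat faces are essential to the bound $b\ge q$. On the Euclidean unit ball, the whole boundary sphere is stationary for maximizing $\|z\|^2$.

## 5 Optimal Barriers for Local (First-order) Nash

We now show that Theorem 4.2 captures every restriction that inertia places on the homotopy type of a component. We then turn to dimension.

> A two-player quadratic zero-sum game on a box can have a barrier of degree $q$ in dimension $2q+2$, and in no smaller dimension.

### 5.1 Warm-up: A Sphere and a Point in Dimension $2q+2$

A scalar opponent can act as the multiplier of a simplex constraint. For $x\in\mathbb R^m$, put $x_0=1-\sum_{i=1}^m x_i$, and let $\Delta^m=\{x:x_0,\dots,x_m\ge0\}$.

**Lemma 5.1.** *Let $g$ be quadratic on $\mathbb R^m$, and let $M$ exceed every $|\partial_i g|$ on $[0,2]^m$. Consider the zero-sum game*

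$$f(x,y)=g(x)+y\,x_0,\qquad x\in[0,2]^m,\quad y\in[0,M]. \tag{3}$$

*Its inertia is that of the Hessian of $g$. Its FONE set projects homeomorphically onto the set of KKT points for maximizing $g$ on $\Delta^m$. The maximizers correspond to a union of components.*

*Proof.* Suppose $x_0<0$ at a FONE. Then player 2's condition gives $y=M$. Every $\partial_{x_i}f$ is then negative, so $x=0$ and $x_0=1$, a contradiction.

Hence $x\in\Delta^m$, and the upper bounds on $x$ are inactive. The remaining conditions are that $\partial_i g\le y$, with equality if $x_i>0$, and that $y=0$ if $x_0>0$. These are the KKT conditions. They determine $y=\max\{0,\max_i\partial_i g(x)\}<M$ as a continuous function of $x$. Since $f=g$ on the FONE set, the last claim follows from Lemma 3.2. ∎

**Theorem 5.2.** *Let $q\ge1$, $m=2q+1$ and $g=-\sum_{k=0}^{q}x_{2k}x_{2k+1}$. The game (3) has dimension $2q+2$, and its FONE set is homeomorphic to $S^q\sqcup\{\text{point}\}$.*

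*Proof.* Let $i'$ be the index paired with $i$ in $g$. In barycentric coordinates, the KKT conditions say that for some $\mu$ we have $x_{i'}\ge\mu$ for all $i$, with equality whenever $x_i>0$. Necessarily $\mu\ge0$.

If $\mu>0$, all coordinates are positive and hence equal, which gives the barycenter. If $\mu=0$, the condition is $x_ix_{i'}=0$ for all $i$. This is the join of $q+1$ pairs of points, which is a $q$-sphere. ∎

For $q=1$, this gives a loop and an isolated point in dimension four instead of six.

### 5.2 Every Homotopy Type that Inertia Allows

Say that a game has inertia *at most* $(a,b)$ if its inertia $(a',b')$ satisfies $a'\le a$ and $b'\le b$.

**Theorem 5.3 (Classification).** *For a nonempty connected compact polyhedron $P$ and integers $a,b\ge0$, the following are equivalent.*

1. *$P$ is homotopy equivalent to a FONE component of a quadratic game on polytopes with inertia at most $(a,b)$.*
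2. *The same holds for a zero-sum game on a box of the form (3).*
3. *$P$ is homotopy equivalent to a compact polyhedron in $\mathbb R^a$ of dimension at most $b$.*

The construction first moves the polyhedron onto a grid, without increasing either its dimension or the ambient dimension. This step is proved in Appendix A.2.

**Lemma 5.4.** *A compact polyhedron in $\mathbb R^a$ of dimension at most $b$ is homotopy equivalent to a finite subcomplex of the cubical grid in $\mathbb R^a$ of dimension at most $b$.*

*Proof of Theorem 5.3.* Clearly 2 implies 1, and Theorem 4.2 shows that 1 implies 3.

Assume 3. Let $Y$ be the complex given by Lemma 5.4, scaled so that the grid has vertex set $(2\mathbb Z)^a$. If $Y$ is a point, take $g(x)=x$ on $\Delta^1$. Otherwise, let $V\subset\mathbb Z^a$ be the set of centers of all cubes of $Y$.

The dimension $k(p)\le b$ of the cube centered at $p$ is the number of odd coordinates of $p$. Define the *fold* $\theta(p)=(1,\dots,1,0,\dots,0)\in\mathbb R^b$, with $k(p)$ ones. Put

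$$D(p,p')=\|p-p'\|^2-\|\theta(p)-\theta(p')\|^2=\|p-p'\|^2-|k(p)-k(p')| .$$

We have

$$\|p-p'\|^2\ \ge\ \#\{i:p_i\not\equiv p_i' \bmod 2\}\ \ge\ |k(p)-k(p')| .$$

Equality holds throughout exactly when all differing coordinates differ by one and are odd in the same one of the two points. Thus $D\ge0$, and $D(p,p')=0$ exactly when one of the two cubes is a face of the other.

Index the barycentric coordinates of $\Delta^{|V|-1}$ by $V$, and set

$$g(x)=\Big\|\sum_p x_p\,p\Big\|^2-\Big\|\sum_p x_p\,\theta(p)\Big\|^2-\sum_p x_p\big(\|p\|^2-k(p)\big).$$

Its Hessian has at most $a$ positive and at most $b$ negative eigenvalues. Since $\sum_p x_p=1$,

$$g(x)=-\tfrac12\sum_{p,p'}x_px_{p'}D(p,p')\le0 .$$

Equality holds exactly when the support of $x$ is a chain of cubes. The maximizers of $g$ therefore form the barycentric subdivision of $Y$. Lemma 5.1 turns this connected set into a FONE component. ∎

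For example, inertia at most $(2,1)$ allows exactly the point and the finite wedges of circles. The $r$-torus embeds in $\mathbb R^{r+1}$, so it occurs with inertia $(r+1,r)$, and neither number can be lowered. The product games of Soleymani et al. use inertia $(2r,4r)$ for the same torus.

### 5.3 The Six-Edge Cycle Is the Only Exception

Theorems 4.2 and 5.2 leave one dimension open, namely $n=2q+1$. The gadget (1) attains it for $q=1$, so one might expect a family of such gadgets. No such family exists.

**Theorem 5.5 (Rigidity).** *Consider a quadratic zero-sum game on a box of dimension $n\le2q+1$, where one player is allowed to have no coordinates. If it has a barrier of degree $q\ge1$, then $q=1$, $n=3$, and one player controls all three coordinates. After a coordinatewise affine identification of the box with $[0,1]^3$, that player's payoff is $\alpha\phi+\beta$ with $\alpha>0$.*

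The proof is in Appendix A.1. It shows that each vertex of a $q$-cycle has exactly one nonzero partial derivative, and that nearby vertices must use different coordinates for it. For $q\ge2$, there are $2q+2$ mutually nearby vertices and only $2q+1$ coordinates.

**Remark 5.6.** The zero-sum assumption is needed, since two-player general-sum games on boxes attain $n=2q+1$ for every $q$. Take independent variables $(x_0,\dots,x_q)\in[0,2]^{q+1}$ and $(y_1,\dots,y_q)\in[-2,2]^q$. Put $y_0=-\sum_{i\ge1}y_i$ and

$$u_1=-\sum_{i=0}^q x_iy_i+\frac{(1-\sum_i x_i)^2}{2q+2},\qquad u_2=0 .$$

With $\ell_i=-\partial_{x_i}u_1$, the map $(x,y)\mapsto(x,\ell)$ is an affine isomorphism from $\mathbb R^{2q+1}$ onto the hyperplane $\sum_i(x_i+\ell_i)=1$. It identifies the FONE points having all $x_i<2$ with the $q$-sphere $\{x,\ell\ge0,\ x_i\ell_i=0\}$ in that hyperplane. (On this sphere $|y_i|\le1$, so the bounds on $y$ hold.) This set is compact and open in $X$, so it is a component.

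### 5.4 Higher Polynomial Degree

The factor two in the dimension is specific to quadratic payoffs.

**Theorem 5.7 (Minimal dimension).** *For $q\ge1$, the least dimension of a two-player zero-sum game on a box with payoff degree at most $d$ and a barrier of degree $q$ is*

$$2q+2\quad(d=2),\qquad q+2\quad(d=3),\qquad q+1\quad(d\ge4).$$

*Proof.* The case $d=2$ follows from Theorems 5.2 and 5.5.

*Degree at least four.* Every barrier needs $n\ge q+1$, because $X$ is a compact subset of $\mathbb R^n$. For the upper bound, take $f(z)=(\|z\|^2-1)^2$ on $[-2,2]^{q+1}$, with the coordinates divided between the players in any way. The unit sphere is stationary and equals $f^{-1}(0)$. By Lemma 3.2, it is a component of $X$.

*Cubic upper bound.* Take $f=y(1-\|x\|^2)$ on $[-2,2]^{q+1}\times[-1,1]$. At a FONE:

- $\|x\|>1$ forces $y=1$ and then $x=0$, which is impossible;
- $\|x\|<1$ forces $y=-1$ and $x=0$;
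- $\|x\|=1$ leaves exactly the condition $y=0$.

So $X$ is a $q$-sphere and a point.

*Cubic lower bound.* Suppose $n=q+1\ge2$ and a component $C$ of $X$ has $H^{n-1}(C;\mathbb F)\ne0$. By Alexander duality, $\mathbb R^n\setminus C$ has a bounded component $\Omega$. Let $c$ be the value of $f$ on $C$. The polynomial $f-c$ is nonzero, since otherwise $X$ is the whole box.

Stratify $C$ compatibly with the faces of the box, so that each stratum has irreducible Zariski closure. Consider a stratum of dimension $n-1$. If it lies in a facet, the equation of that facet divides $f-c$.

If it lies in the open box, then both $f-c$ and $\nabla f$ vanish on it. Its vanishing ideal is prime of height one, and so is generated by an irreducible polynomial $p$. Writing $f-c=pk$, we find that $p$ divides $k\,\partial_ip$ for every $i$, and hence divides $k$. Thus $p^2$ divides $f-c$, and $p$ has degree one.

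Outside a closed semialgebraic set $E$ of codimension at least two, $C$ is therefore covered by at most two hyperplanes, or by three facet hyperplanes. In both cases every chamber of the arrangement is unbounded, because $n\ge2$. The open set $\Omega$ meets $R\setminus E$ for some chamber $R$. But $R\setminus E$ is connected, unbounded and disjoint from $C$, so it lies in $\Omega$. This is a contradiction. ∎

### 5.5 Robust Approximate Barrier

Fix $\eta>0$. As in Soleymani et al., let the residual $\mathcal R(z)$ be the larger of the two players' displacements under a projected gradient step of size $\eta$. Write $\mathrm{AFONE}_\varepsilon=\{\mathcal R\le\varepsilon\}$.

**Corollary 5.8.** *Fix $q\ge1$ and $d\ge2$, and consider zero-sum games on boxes with payoff degree at most $d$.*

1. *Below the dimension in Theorem 5.7, every game has $\check H^q(\mathrm{AFONE}_\varepsilon;\mathbb F)=0$ for all sufficiently small $\varepsilon$, where the threshold depends on the game.*
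2. *In that dimension, there are a nonempty open set of games and an interval of tolerances $\varepsilon$ on which this group is nonzero.*

*Proof.* Part 1 follows from (T2) and Theorem 5.7.

For part 2 we use the sandwich argument of Soleymani et al. In each extremal example, the sphere $S$ is a retract of an open neighborhood $O$ of $X$. Let $m>0$ be a lower bound for $\mathcal R$ outside $O$. Perturbing each player's gradient by at most $\delta$ changes $\mathcal R$ by at most $\eta\delta$. So $S\subset\mathrm{AFONE}_\varepsilon\subset O$ in the perturbed game whenever $\eta\delta\le\varepsilon<m-\eta\delta$. Then $S$ is a retract of $\mathrm{AFONE}_\varepsilon$. ∎

## 6 Conclusion

The two inertia indices of a quadratic game have exact topological meanings. Up to homotopy, one bounds the ambient dimension of a FONE component and the other bounds its intrinsic dimension, and there is no further restriction. In zero-sum games on boxes, the quadratic barrier costs one more dimension than this count suggests, with the one-player six-edge gadget as the sole exception.

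The classification concerns individual components. It does not say which collections of components can occur together at a given inertia. The absence of a positive-degree barrier also does not guarantee stable learning, since a disconnected FONE set cannot be a pointwise-fixed uniformly attracting target either.

## A Proofs and Details

### A.1 Proof of Theorem 5.5

By Theorem 4.2, $n=2q+1$ and $Q$ is nondegenerate with inertia $(q+1,q)$. Its isotropic subspaces have dimension at most $q$, so $\dim X\le q$ by Lemma 4.1.

**The cell structure.** The FONE condition in coordinate $i$ says that $(z_i,F_i(z))$ lies on a staircase in the plane, made of a vertical ray, a horizontal segment and another vertical ray. Pull back the product of these staircase complexes along the affine map $z\mapsto(z,F(z))$. This makes $X$ a polytopal complex. A straight segment cannot turn a corner of a staircase, so

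$$\text{every open segment contained in }X\text{ lies in a single open cell.}\tag{4}$$

Choose a nonzero cellular $q$-cycle over $\mathbb F$, and let the subcomplex $Z$ be a connected component of its support. Every $(q-1)$-cell of $Z$ lies in at least two $q$-cells of $Z$. By Lemma 3.2, $f$ has a constant value $c$ on $Z$. Write $L_C$ for the direction space of a cell $C$. Adjacency always refers to edges of $Z$.

**Step 1: the edges at each vertex span at least $2q$ dimensions.** Fix a vertex $v$, a $q$-cell $C\ni v$ of $Z$, and a facet $\rho\ni v$ of $C$. Some other $q$-cell $C'$ of $Z$ contains $\rho$. If $L_C=L_{C'}$, a segment would pass from $C$ to $C'$ across $\rho$, contradicting (4). So $L_C\cap L_{C'}=L_\rho$.

The spaces $L_\rho$, over all facets of $C$ through $v$, intersect in zero. Hence

$$\bigcap_{C\ni v}L_C=\{0\}, \tag{5}$$

where $C$ ranges over the $q$-cells of $Z$ containing $v$.

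Let $W_v=\sum_{C\ni v}L_C$, which is the span of the edge directions at $v$. If $r$ is in the radical of $Q|_{W_v}$, then each $L_C+\mathbb Rr$ is isotropic. Since $L_C$ already has dimension $q$, this gives $r\in L_C$. By (5), $r=0$. So $Q|_{W_v}$ is nondegenerate and has a $q$-dimensional isotropic subspace. Therefore $\dim W_v\ge2q$.

This has two consequences.

- *At most one partial derivative of $f$ is nonzero at $v$.* If $\partial_jf(v)\ne0$, then all nearby points of $X$ have $j$-th coordinate $v_j$, so $W_v\subset\{w:w_j=0\}$. This cannot hold for two indices. When such a $j$ exists, we call it the *type* of $v$. Every cell of $Z$ through $v$ then lies in $\{z_j=v_j\}$.
- *$Z$ has at least $2q+2$ vertices.* Each vertex has at least $2q$ neighbors. With only $2q+1$ vertices, all would be pairwise adjacent. By Lemma 4.1, their convex hull would lie in $X$, although its dimension is at least $2q>q$.

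**Step 2: $f$ has a unique critical point in $\mathbb R^n$, and its value there is not $c$.** Let $H$ be the Hessian of $f$, and let $\pi$ be the quotient map by $\ker H$. The field $F$ is constant on the fibers of $\pi$, so their intersections with $X$ are convex. By (T1), $H_q(\pi X;\mathbb F)\neq0$.

Since $f$ is constant on every cell $C$ of $X$, the space $\pi L_C$ is isotropic for the nondegenerate form induced by $H$. Thus $\dim\pi X\le\frac12\operatorname{rank}H$, and so $\operatorname{rank}H\ge2q$.

Suppose $f$ has no critical point. Then $\ker H=\mathbb R\kappa$, and $\gamma=\langle\nabla f,\kappa\rangle$ is a nonzero constant. Every vertex has a type $j$, and its gradient is $(\gamma/\kappa_j)e_j$. Two vertices of the same type therefore differ by some $t\kappa$. Their values differ by $t\gamma$, so $t=0$. Hence $Z$ has at most $2q+1$ vertices, contradicting Step 1.

After a translation and the subtraction of a constant, we may thus assume $f(z)=\frac12z^\top Hz$.

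Suppose $\operatorname{rank}H=2q$. If $\dim\pi C=q$, then $\pi L_C$ is its own $H$-orthogonal complement. Constancy of $f$ on $C$ makes every point of $\pi C$ orthogonal to $\pi L_C$, so $\pi C\subset\pi L_C$. Every simplicial $q$-cycle of $\pi X$ is therefore supported in a finite union of $q$-dimensional *linear* subspaces. Such a union is contractible and $q$-dimensional, so it supports no nonzero $q$-cycle. This contradiction shows that $H$ is invertible.

Finally, suppose $c=0$. The linear span of each $q$-cell $C$ of $Z$ is then $H$-isotropic. It has dimension at most $q$, so it equals $L_C$. By (5), every vertex of $Z$ is the origin, which is absurd. Hence $c\ne0$.

**Step 3: nearby vertices have different types.** Every vertex $v$ now has a type $j$, and

$$Hv=\lambda e_j,\qquad \lambda v_j=2c\ne0. \tag{6}$$

Two vertices of the same type are proportional and have the same nonzero value, so they are equal or opposite. Cells through $v$ lie in $\{z_j=v_j\}$, while cells through $-v$ lie in the disjoint hyperplane $\{z_j=-v_j\}$. Consequently, *distinct vertices have different types if they lie in a common cell or have a common neighbor.*

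By (6), vertices of pairwise different types are linearly independent. So all cells of $Z$ are simplices. Moreover, $Z$ has no $q+2$ pairwise adjacent vertices, since they would span a $(q+1)$-simplex in $X$.

**Step 4: $q\ge2$ is impossible.** Take a simplex $\{v^0,\dots,v^q\}$ of $Z$. For each $i$, replacing $v^i$ by some other vertex $w^i$ gives another $q$-simplex of $Z$. The vertex $w^i$ is adjacent to every $v^k$ with $k\ne i$. By Step 3, it is not adjacent to $v^i$. Hence the $2q+2$ vertices $v^i,w^i$ are distinct.

If $q\ge2$, any two of them are adjacent or have a common neighbor among the $v^k$. They would have $2q+2$ different types, but there are only $2q+1$ coordinates.

**Step 5: the case $q=1$.** Here $n=3$. By Steps 1 and 3, each vertex has exactly two neighbors, one of each other type. So $Z$ is a polygon along which the types repeat with period three. It has between four and six vertices, and hence exactly six. Write them as $\pm v^1,\pm v^2,\pm v^3$, with $v^j$ of type $j$.

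The numbers $\pm v^j_j$ are the two endpoints of the $j$-th interval. Rescale the coordinates so that the box is $[-1,1]^3$, and choose labels with $v^j_j=1$. For $k\ne j$, the vertex $v^k$ is adjacent to one of $\pm v^j$, so $v^k_j=\pm1$.

Let $A$ be the matrix with columns $v^1,v^2,v^3$. By (6), $HA=2cI$. So $A$ is an invertible symmetric $\pm1$ matrix with unit diagonal. Since

$$\det A=2(A_{12}A_{13}A_{23}-1),$$

we have $A_{12}A_{13}A_{23}=-1$. After reflecting coordinates, all three factors equal $-1$. Then $A=2I-\mathbf 1\mathbf 1^\top$ and $H=c(I-\mathbf 1\mathbf 1^\top)$, so

$$f(z)=-c\,(z_1z_2+z_1z_3+z_2z_3).$$

At $v^j$, coordinate $j$ is at its upper endpoint and $\partial_jf=2c$. So all coordinates belong to player 1 if $c>0$, and all belong to player 2 if $c<0$. In both cases that player's payoff is $-|c|(z_1z_2+z_1z_3+z_2z_3)$. The identity

$$\phi\Big(\frac{1+z_1}2,\frac{1-z_2}2,\frac{1+z_3}2\Big)=-\frac14\,(1+z_1z_2+z_1z_3+z_2z_3)$$

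completes the proof. ∎

### A.2 Proof of Lemma 5.4

Assume $a\ge1$, since $a=0$ is trivial. Let $P\subset\mathbb R^a$ be the polyhedron, with a linear triangulation. Put $d=\operatorname{dist}(\cdot,P)$ and $P_r=\{d\le r\}$. We construct a Morse function near $P$ with indices at most $b$, and then sample it on a fine grid.

For $z$ in an open simplex $\sigma$, write nearby points as $x=z+x_\parallel+x_\perp$, with components parallel and orthogonal to $\sigma$. Near $z$, the set $P$ is the product of the plane of $\sigma$ with a cone. So, near $z$, the function $d$ depends only on $x_\perp$ and is positively homogeneous of degree one in it.

**Step 1: a function adapted to the simplices.** There is a smooth $\psi:\mathbb R^a\to\mathbb R$ such that every $z\in P$ satisfies one of the following:

- **(R)** the derivative of $\psi$ along $\sigma$ is nonzero at $z$;
- **(C)** near $z$, we have $\psi=\psi_z(x_\parallel)+\|x_\perp\|^2$, where $\psi_z$ has a nondegenerate critical point at $0$.

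To construct it, start with $\psi=\|x-z\|^2$ near each vertex $z$. Treat the other simplices $\tau$ in order of increasing dimension.

The restriction of $\psi$ to the open simplex $\tau$ has no critical points near $\partial\tau$. Near a point of kind (R), this is immediate. Near a point of kind (C), the vector $x_\perp$ is tangent to $\tau$, and the derivative along it is $2\|x_\perp\|^2>0$.

A small perturbation supported near a compact subset of $\tau$ therefore makes $\psi|_\tau$ Morse with finitely many critical points. Near each such point $z$, use a cutoff function to replace $\psi$ by $\psi(z+x_\parallel)+\|x_\perp\|^2$. This leaves $\psi|_\tau$ unchanged. All these changes can be supported away from the simplices already treated.

**Step 2: a Morse function on a neighborhood.** Cover $P$ by finitely many open balls centered on $P$. Choose them so small that on each doubled ball the local description of $d$ holds, and either $\psi$ has nonzero derivative along $\sigma$, or $\psi$ has the form (C) with no other critical point of $\psi_z$.

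Choose $r>0$ so that the balls cover $P_r$ and, by (T2), $P\hookrightarrow P_{r/2}$ is a homotopy equivalence. Mollify $d$ at a scale $\epsilon$ smaller than $r/20$ and than all the radii. The result $d_\epsilon$ satisfies $|d_\epsilon-d|\le\epsilon$, and on each ball it is independent of $x_\parallel$. Euler's identity and $\|\nabla d\|\le1$ give

$$\langle x_\perp,\nabla d_\epsilon(x)\rangle\ge d_\epsilon(x)-\epsilon .$$

Let $\omega$ be smooth, zero on $(-\infty,2\epsilon]$, and strictly increasing afterwards. For $M>0$, put

$$h=\psi+M\,\omega(d_\epsilon).$$

On each ball, $h$ and $\psi$ have the same derivative along $\sigma$. On a ball of kind (C), we also have $\langle x_\perp,\nabla h\rangle\ge2\|x_\perp\|^2$. So the critical points of $h$ in $P_r$ are the centers of kind (C). Near these points $h=\psi$, so they are nondegenerate of index at most $\dim\sigma\le b$.

For large $M$, there are $t_1<t_2$ such that the compact sets $N_i=\{x\in P_r:h(x)\le t_i\}$ satisfy

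$$P\subset N_1\subset P_{r/2}\subset N_2\subset P_r,$$

with each set contained in the interior of the next.

An orientation-preserving embedding of a closed disc in $\mathbb R^a$ extends to a diffeomorphism of $\mathbb R^a$ that is the identity outside a compact set [Hirsch, 1976, Chapter 8]. Apply this to Morse charts inside disjoint small balls around the critical points. After transporting $h$ and all the sets above by the resulting diffeomorphism, we may assume that each critical point $p$ is rational and that, near $p$,

$$h(x)=h(p)-\sum_{i\le\lambda}(x_i-p_i)^2+\sum_{i>\lambda}(x_i-p_i)^2,\qquad\lambda\le b. \tag{7}$$

**Step 3: pairing the cubes.** Take a grid $\delta\mathbb Z^a$ containing the critical points, with $\delta$ small. Let $Y_i$ be the complex of grid cubes all of whose vertices lie in $N_i$. Then

$$P\subset Y_1\subset P_{r/2}\subset Y_2. \tag{8}$$

Order the vertices of $Y_2$ by increasing $h$, breaking ties arbitrarily.

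For each noncritical vertex $v$, there is a signed coordinate vector $e$ of length $\delta$ such that

$$h(w-e)<h(w)<h(w+e)$$

for all grid points $w$ with $\|w-v\|_\infty\le\delta$ and $w-v\perp e$. Near a critical point $p$, this follows from (7) by choosing a coordinate with $v_i\neq p_i$. Elsewhere it holds for small $\delta$, because $\nabla h$ is uniformly continuous and bounded away from zero.

A cube whose last vertex is $v$ cannot contain $v+e$. The cubes of $Y_2$ with last vertex $v$ therefore fall into pairs

$$(C,\;C^+),\qquad C\perp e,\quad C^+=C+[-1,0]\,e .$$

If instead $v$ is critical, (7) shows that a cube with last vertex $v$ uses only the first $\lambda$ coordinate directions. Thus every cube of dimension greater than $b$ is paired.

**Step 4: two collapses.** The vertices with $h>t_1$ are noncritical. Process them from last to first, removing the pairs at each vertex in order of decreasing dimension. This collapses $Y_2$ onto $Y_1$.

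In (8), both $P\hookrightarrow P_{r/2}$ and $Y_1\hookrightarrow Y_2$ are now homotopy equivalences. The middle inclusion has a left and a right homotopy inverse, so it is one too. Hence $Y_2\simeq P$.

Now start again from $Y_2$. For $k=a,a-1,\dots,b+1$, remove all pairs with $\dim C^+=k$, in decreasing order of their last vertex $v$. When the pair $(C,C^+)$ is reached, all cubes of dimension greater than $k$ are gone. Any other $k$-cube of $Y_2$ containing $C$ falls into one of two cases.

- Its last vertex comes after $v$. It is paired because $k>b$, so it has already been removed.
- Its last vertex is $v$. Then it is orthogonal to $e$, so it was removed with its partner in the previous round.

So $C$ is a free face of $C^+$, and each removal is an elementary collapse. What remains is a grid subcomplex of dimension at most $b$ that is homotopy equivalent to $P$. ∎
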